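# Is there a trade-off in the choice of Schatten-$p$ norm? Decoupled rates and matching lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Pethick (2026) proved that the SODA optimizer attains the rate $L_pR_p^2/n^{1+2/p}+\sigma_qR_p/n^{1/p}$ in Schatten-$p$ geometry. One exponent governs both terms, so acceleration, noise and batch size must be traded against each other. We remove this trade-off with a method whose two terms hold in independently chosen geometries, with absolute constants. The method needs only radius bounds. It is not told the smoothness, the noise level, the tail index or the horizon.

We also prove matching lower bounds. Together they determine the minimax rate over Schatten-$p$ balls for all $p\in[2,\infty]$, without logarithmic factors, for any number of iterations up to a constant fraction of the number of matrix entries. A special case closes the logarithmic gap in the Guzmán–Nemirovski lower bound.

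## 1 Introduction

Muon and its variants apply a function to the singular values of a momentum matrix, and each Schatten norm suggests a different function. Pethick (2026) compared these choices on convex problems. Let $2\le p<\infty$ and $q=p/(p-1)$. Suppose the objective is $L_p$-smooth, the minimizer is at distance $R_p$, and the noise has $q$-th moment at most $\sigma_q^q$ in the dual norm. The main theorem of that paper is the bound

$$O_p\Big(\frac{L_pR_p^2}{n^{1+2/p}}+\frac{\sigma_qR_p}{n^{1/p}}\Big),\tag{1}$$

with an extension to Hölder smoothness. The stepsize depends on all the quantities in (1).

The two terms usually prefer different values of $p$. Optimizing (1) therefore leads to a compromise geometry, to prescribed batch sizes, and to switching the norm during training. These conclusions come from comparing upper bounds, which leaves a question open:

> *Is the compromise forced by the problem, and what is the best possible rate?*

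**Contributions.**

1. We show that the compromise is not forced. With $n$ iterations, batch size $B$ and $N=nB$ samples, we obtain
$$O\Big(\frac{L_{p_1}R_{p_1}^2}{n^{1+2/p_1}}+\frac{\sigma_{q_2}R_{p_2}}{N^{1/p_2}}\Big)\qquad\text{for any }p_1,p_2\in[2,\infty].$$
The minimum of a sum over $p$ becomes the sum of the minima. The gain can be polynomial in the dimension.

2. The same run adapts to every Hölder exponent, smoothness norm, noise norm and noise moment, at every iteration. The tool is an optimistic, scale-free regret bound for Schatten balls and their intersections.

3. We prove that the resulting rate over a Schatten ball is minimax optimal up to absolute constants. The lower bound on the smooth term is for deterministic methods, and extends to randomized methods on wide matrices.

4. Under spectral smoothness and a spectral radius bound, one Schatten-$\infty$ method is optimal in both the high- and the low-dimensional regime. It needs neither a switch of norm nor a large batch.

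| Result | Radius | Smoothness | Noise | Tuned with |
|---|---|---|---|---|
| Pethick (2026) | Schatten-$p$, $p<\infty$ | same $p$ | $q$-th moment, dual norm | $R,L,\nu,\sigma,n$ |
| Kovalev (2026), matrix case | spectral | a fixed weighted Euclidean norm | variance, dual weighted norm | $R$ |
| Theorem 3.1 | one or several Schatten norms | any Schatten-$s$, $s\ge2$ | any moment $r\le t$, any Schatten-$t$, $t\le2$ | radii |

## 2 Method

We work on $\mathcal X=\mathbb R^{d\times\bar d}$ with $d\le\bar d$ and the trace inner product. We write $\|\cdot\|_p$ for the Schatten norm and $p'$ for the conjugate exponent. The starting point is translated to $0$. The input is a list of exponents $p_j\ge2$ and radii $R_j>0$, for $j=1,\dots,J$. Put $q_j=p_j'$ and

$$K=\{x:\|x\|_{p_j}\le R_j\text{ for all }j\}.$$

Let $g^k$ be the average of $B$ independent stochastic gradients at $x^k$. Start from $x^0=0$, $S_0=0$, $M_0=0$, and for $k\ge1$ set

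$$\begin{aligned}
\bar S_k&=S_{k-1}+k\,g^{k-1},\\
z^k&=-H(\bar S_k\bar S_k^\top+M_{k-1})^\dagger\,\bar S_k,\\
x^k&=\big(1-\tfrac2{k+1}\big)x^{k-1}+\tfrac2{k+1}z^k,\\
S_k&=S_{k-1}+k\,g^k,\\
M_k&=M_{k-1}+k^2(g^k-g^{k-1})(g^k-g^{k-1})^\top .
\end{aligned}\tag{2}$$

Here $\dagger$ is the pseudoinverse, and $z^k=0$ if $\bar S_k=0$. The point $x^n$ uses the $n$ batches $g^0,\dots,g^{n-1}$.

The momentum and averaging are those of accelerated SODA. The difference is the dual map, which now depends on the accumulated gradient differences $M_{k-1}$. A step requires one eigendecomposition of a $d\times d$ matrix.

### 2.1 Norm choices

The preconditioner $H$ comes with a potential $F$ on positive semidefinite matrices.

**One Schatten geometry.** For $J=1$, $p\in[2,\infty]$ and $q=p'$, take

$$F(P)=R\|P^{1/2}\|_q,\qquad H(P)=R^{-1}\|P^{1/2}\|_q^{\,q-1}P^{1-q/2}.\tag{3}$$

**Spectral geometry.** At $p=\infty$ this gives $z^k=-R(\bar S_k\bar S_k^\top+M_{k-1})^{-1/2}\bar S_k$. This is the Leon map of Jiang et al. (2026), applied to an optimistic sum. Deleting $M_{k-1}$ gives Muon's polar factor.

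**Several geometries.** For $J\ge2$ we take the $p_j$ finite. This costs only a constant, since the pair $(\infty,R)$ can be replaced by $(2+\log d,\,eR)$. Define $\theta$ through the harmonic mean of the scalar dual maps:

$$\theta(0)=0,\qquad \theta'(u)=\Big(\frac1J\sum_j\frac1{R_j^{q_j}u^{q_j-1}}\Big)^{-1}.$$

With $\beta=\sum_j1/p_j$, set

$$F(P)=\inf_{\Lambda>0}\Lambda\big(\beta+\operatorname{tr}\theta(P^{1/2}/\Lambda)\big),\qquad
H(P)=\frac1J\sum_jR_j^{-q_j}\Lambda(P)^{q_j-1}P^{1-q_j/2},\tag{4}$$

where $\Lambda(P)$ solves the one-dimensional convex problem defining $F(P)$.

**Vector and row geometries.** The iteration preserves block-diagonal structure. The upper bounds therefore also cover $\ell_p$ norms (diagonal matrices) and mixed $\ell_{2,p}$ norms (one row per block).

## 3 Analysis

**Assumption 1 (Convex).** The function $f:\mathcal X\to\mathbb R$ is convex and differentiable.

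**Assumption 2 (Hölder smooth).** For some $s\in[2,\infty]$ and $\nu\in[0,1]$, and all $x,y$,
$$\|\nabla f(x)-\nabla f(y)\|_{s'}\le L\|x-y\|_s^\nu.$$

**Assumption 3 (Moment noise).** For some $r,t\in[1,2]$ and all $x$,
$$\mathbb E\nabla f(x,\xi)=\nabla f(x),\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|_t^r\le\sigma^r.$$

The radii enter through

$$\rho_s=\kappa\min_jR_j\,d^{(1/s-1/p_j)_+},\qquad\kappa=\frac{3J-1}2 .$$

In particular $\rho_{p_j}\le\kappa R_j$, with no dependence on the dimension.

**Theorem 3.1 (Universal rate).** Suppose Assumptions 1–3 hold with $r\le t$. The iterates of (2) lie in $\kappa K$. For all $n,B\ge1$ and $x^\star\in K$, with $N=nB$,

$$\boxed{\;\mathbb E f(x^n)-f(x^\star)\le 54\,\frac{L\,\rho_s^{1+\nu}}{n^{\nu+(1+\nu)/s}}+28\,\frac{\sigma\,\rho_{t'}}{N^{1-1/r}}\;}$$

The method does not use $(s,\nu,L)$ or $(t,r,\sigma)$. Each term may therefore be minimized separately over all valid triples.

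Taking $J=1$, $s=p$ and $r=t=q$ recovers (1) and its Hölder version. The constants are now independent of $p$, the endpoint $p=\infty$ carries no logarithm, and the guarantee is anytime, which Pethick (2026) left to future work. Remark A.5 covers the gradient-variation noise condition used there.

**Corollary 3.2 (Decoupled geometries).** Let $x^\star\ne0$ minimize $f$, and put $R_p=\|x^\star\|_p$. Let $L_p$ be the constant in Assumption 2 for $(s,\nu)=(p,1)$. Let $\sigma_q$ be the constant in Assumption 3 for $r=t=q$.

(a) For any $p_1,p_2\in[2,\infty]$, the method with these two geometries satisfies
$$\mathbb Ef(x^n)-f(x^\star)\lesssim\frac{L_{p_1}R_{p_1}^2}{n^{1+2/p_1}}+\frac{\sigma_{q_2}R_{p_2}}{N^{1/p_2}}.$$

(b) With $J=\lceil\log(ed)\rceil$, exponents $p_j=2J/j$ and radii $R_{p_j}$, a single run satisfies, for all $n$,
$$\mathbb Ef(x^n)-f(x^\star)\lesssim J^2\inf_{p\ge2}\frac{L_pR_p^2}{n^{1+2/p}}+J\inf_{p\ge2}\frac{\sigma_{p'}R_p}{N^{1/p}}.$$

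Throughout, $\lesssim$ and $\asymp$ hide absolute constants only.

### 3.1 The minimax rate

Now let $K=\{\|x\|_p\le R\}$ and $q=p'$. In each of $n$ rounds, a method chooses one point of $\mathcal X$ and receives $B$ stochastic gradients there. It then outputs $\hat x\in K$. It is *deterministic* if its choices are functions of the answers received.

Let $\operatorname{Risk}(n,B)$ be the smallest worst-case value of $\mathbb Ef(\hat x)-\min_Kf$ achievable by deterministic methods under Assumptions 1–3. Define

$$\Gamma_n=R\,d^{1/s-1/p}\,\frac{\min\{n,d\}^{1/2-1/s}}{\sqrt n},\qquad
\Xi_N=R\,d^{1/q-1/t}\,\frac{\min\{N,d\}^{(1/t-1/r)_+}}{N^{1-1/r}}.$$

**Theorem 3.3 (Minimax rate).** Let $2\le s\le p\le\infty$, $\nu\in[0,1]$, $t\in[q,2]$ and $r\in[1,2]$. For all $B\ge1$ and $1\le n\le d\bar d/32$,

$$\boxed{\;\operatorname{Risk}(n,B)\asymp\frac{L\,\Gamma_n^{1+\nu}}{n^\nu}+\sigma\,\Xi_N\;}$$

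Method (2) with (3) attains the upper bound for every $n$. Moreover:

(i) The lower bound on the first term holds with exact values and gradients, on functions that have a global minimizer in $K$.

(ii) The lower bound on the second term holds for randomized methods and every $n$.

(iii) If $\bar d\ge C(n+d)n^3\log(en)$ for an absolute constant $C$, the first term is also a lower bound for randomized methods that query in $K$.

When $16n\le d$, the hard functions in (i) depend only on the diagonal. Taking $s=p$, the deterministic minimax rate on $\ell_p^d$ balls is therefore $\asymp LR^{1+\nu}/n^{\nu+(1+\nu)/p}$, uniformly in $p\in[2,\infty]$. The lower bound of Guzmán and Nemirovski (2015) is smaller by a factor $\min\{p,\log d\}^\nu$. In particular, the Frank–Wolfe rate $LR^2/n$ is optimal up to a constant on high-dimensional boxes and spectral balls.

## 4 Regimes

### 4.1 Choosing $p$ under $\infty$-smoothness

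Take $p=s=\infty$, $\nu=1$ and $t=r>1$, as in the regime analysis of Pethick (2026). Theorem 3.3 gives

$$\operatorname{Risk}(n,B)\asymp LR^2\min\Big\{\frac1n,\frac d{n^2}\Big\}+\sigma R\Big(\frac dN\Big)^{1/r'}.\tag{5}$$

The bound in that paper, for SODA run with an exponent $\tilde p\ge r'$, is

$$\frac{LR^2}n\Big(\frac dn\Big)^{2/\tilde p}+\sigma R\Big(\frac dN\Big)^{1/r'}n^{1/r'-1/\tilde p}.\tag{6}$$

For $r=2$ and $n\ge d$, the Euclidean choice in (6) already attains (5), and our lower bound shows that it is optimal. Elsewhere even the best $\tilde p$ can lose a polynomial factor. The following examples take $L=R=\sigma=1$.

| $r$ | $n$ | $N$ | Best $\tilde p$ | Bound (6) | Minimax rate (5) |
|---|---|---|---|---|---|
| $2$ | $d^{1/2}$ | $d^2$ | $6$ | $d^{-1/3}$ | $d^{-1/2}$ |
| $4/3$ | $d^{1/2}$ | $d^3$ | $12$ | $d^{-5/12}$ | $d^{-1/2}$ |
| $4/3$ | $d^{3/2}$ | $d^9$ | $4$ | $d^{-7/4}$ | $d^{-2}$ |

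The spectral instance of (2) attains (5) on both sides of $n=d$.

### 4.2 Batch size

Fix $N$, and let $\epsilon=\sigma R(d/N)^{1/r'}$ be the statistical error. In the range of Theorem 3.3, error $O(\epsilon)$ is attainable if and only if

$$n\gtrsim n_\star=\min\Big\{\frac{LR^2}\epsilon,\sqrt{\frac{dLR^2}\epsilon}\Big\}.$$

Every batch size $1\le B\lesssim N/n_\star$ is thus optimal up to constants. The $N^{-1/3}$ rate and the $N^{2/3}$ batch rule that (6) gives for $r=2$ and $\tilde p\to\infty$ are not intrinsic to the spectral geometry.

**Limitations.** The results concern convex objectives and expected error, and they require radius bounds. For $J\ge2$ the iterates may leave $K$. We do not treat the arbitrary uniformly convex reference functions allowed by Pethick (2026). We do not prove the smooth lower bound for randomized methods on square matrices.

## 5 Related work

The closest algorithms are those of Jiang et al. (2026) and Kovalev (2026). The former introduced the potential (3) for $q=1$. The latter proved a stability property for it and accelerated it by accumulating gradient differences, following Kavis et al. (2019). Kovalev's theorem adapts to $\nu$. It assumes finite variance and smoothness in one fixed weighted Euclidean norm, and converting spectral smoothness to that assumption can cost a factor $d$. Lemma A.2 is a counterpart of Kovalev's stability estimate for all Schatten balls and their intersections.

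We obtain acceleration from optimism (Rakhlin and Sridharan, 2013) through the online-to-batch argument of Cutkosky (2019) and Joulani et al. (2020), as Pethick (2026) does. Potentials of a running sum and a quadratic variation appear in Foster et al. (2018). Competing with several norms was studied by Foster et al. (2017), and adaptation between dimension regimes by Johnson et al. (2025).

Several special cases of the upper bound are known. These include the Euclidean case (Lan, 2012), the noiseless $\ell_p$ case (see d'Aspremont et al., 2018), and nonsmooth heavy-tailed mirror descent (Vural et al., 2022). Liu (2025) showed that Euclidean AdaGrad adapts to the tail index.

On lower bounds, Guzmán and Nemirovski (2015) smooth a maximum locally, which is the source of their logarithm. Martínez-Rubio et al. (2026) settle mismatched $\ell_p/\ell_q$ problems up to logarithms, for exact oracles and at most $d$ queries. Lai et al. (2026) prove the nonsmooth spectral lower bound, corresponding to $\nu=0$ and $p=s=\infty$. Our sign-scanning argument is a version of the string-guessing technique of Braun et al. (2017). Bai (2026) also uses two-variable smooth maxima in a lower bound, for a different class. Our ingredient is a nested maximum whose smoothness does not grow with the depth. The noise construction follows the rare-sample argument of Nemirovski and Yudin (1983).

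Nie et al. (2026) study nonsmooth $\ell_p$ problems with many distinct query points per round, a different oracle model. Zhang and Lin (2026) and Hübler et al. (2026) give lower bounds for nonconvex stationarity in spectral geometry.

## 6 Conclusion

Smoothness and noise need not be measured in the same geometry. Once the dual map uses the observed gradient differences, the norm can be chosen from what is known about the solution alone. Over a Schatten ball this choice is minimax optimal, in the sense of Theorem 3.3, simultaneously for all the smoothness classes, noise classes and batch sizes considered.

## A Proofs

### A.1 Preliminaries

We use von Neumann's trace inequality and three other standard facts (see Bhatia, 1997).

- The map $P\mapsto P^a$ preserves the semidefinite order for $a\in[0,1]$.
- The map $P\mapsto\operatorname{tr}\varphi(P)$ is concave if $\varphi$ is concave.
- The map $Y\mapsto\sum_i\varphi(\sigma_i(Y))$ is convex if $\varphi$ is convex and nondecreasing on $[0,\infty)$. Here $\sigma_i$ denotes singular values.

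Write $[Y_k]_k$ for horizontal concatenation. McCarthy's (1967) inequality states that $\operatorname{tr}(P+Q)^a\le\operatorname{tr}P^a+\operatorname{tr}Q^a$ for $P,Q\succeq0$ and $0<a\le1$. It gives

$$\|[Y_k]_k\|_t^t=\operatorname{tr}\Big(\sum_kY_kY_k^\top\Big)^{t/2}\le\sum_k\|Y_k\|_t^t,\qquad1\le t\le2.\tag{7}$$

**Batching.** Let $Y_1,\dots,Y_B$ be independent and centered, with $\mathbb E\|Y_i\|_t^r\le\sigma^r$ and $1\le r\le t\le2$. For independent uniform signs $\varepsilon_i$, concavity and (7) give
$$\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_iY_i\Big\|_t^t\le\operatorname{tr}\Big(\sum_iY_iY_i^\top\Big)^{t/2}\le\sum_i\|Y_i\|_t^t.$$
Symmetrization, Jensen's inequality and subadditivity of $u^{r/t}$ then give

$$\Big(\mathbb E\Big\|\frac1B\sum_iY_i\Big\|_t^r\Big)^{1/r}\le2\sigma B^{1/r-1}.\tag{8}$$

**Co-coercivity.** Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and $\alpha=\nu/(1+\nu)\le1/2$. Then

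$$v:=\|\nabla f(x)-\nabla f(y)\|_{s'}\le L^{1-\alpha}\big(D_f(x,y)/\alpha\big)^\alpha,\tag{9}$$

where the last factor means $1$ if $\nu=0$. To see this for $\nu>0$, take a steepest descent step of length $\tau$ from $x$ on the nonnegative function $D_f(\cdot,y)$. This gives $0\le D_f(x,y)-\tau v+L\tau^{1+\nu}/(1+\nu)$. Now choose $\tau=(v/L)^{1/\nu}$.

### A.2 Technical lemmas

For a matrix $Y$ with $d$ rows and any number of columns, put $\mathcal N(Y)=F(YY^\top)$. Let $c=2+\sqrt2$.

**Lemma A.1 (The potential).** Both (3) and (4) have the following properties.

(a) $\mathcal N$ is a norm.

(b) $F$ is concave and nondecreasing. On $P\succ0$ it is continuously differentiable, with $\nabla F(P)=\frac12H(P)^{-1}$ and $\langle H(P)^{-1},P\rangle=F(P)$.

(c) If $0\prec P\preceq P'$, then $H(P)\preceq H(P')$.

(d) $\langle Y,x\rangle\le\mathcal N(Y)$ for $Y\in\mathcal X$ and $x\in K$.

(e) $\mathcal N(Y)\le\kappa R_j\|Y\|_{q_j}$ for all $j$. Hence $\mathcal N(Y)\le\rho_s\|Y\|_{s'}$ for all $s\in[2,\infty]$.

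*Proof.* For (3), these follow from the facts above, differentiation and Hölder's inequality. Consider (4). The function $\theta'$ increases strictly from $0$ to $\infty$. With $\theta_j(u)=(R_ju)^{q_j}/q_j$, it satisfies
$$\min_j\theta_j'\le\theta'\le J\min_j\theta_j'.\tag{10}$$

(d) By (10), $(\theta')^{-1}\le\sum_j(\theta_j')^{-1}$. Integrating shows that the convex conjugate satisfies $\theta^*(v)\le\sum_j(v/R_j)^{p_j}/p_j$. So $\sum_i\theta^*(\sigma_i(x))\le\beta$ on $K$. The inequalities of von Neumann and Young give $\langle Y,x\rangle\le\Lambda(\beta+\sum_i\theta(\sigma_i(Y)/\Lambda))$ for every $\Lambda>0$.

(e) By (10), $\theta\le J\theta_j$. Choose $\Lambda=R_j\|Y\|_{q_j}$ and note that $\beta+J/q_j\le\frac{J-1}2+\frac1{p_j}+\frac J{q_j}\le\kappa$. The second claim follows from $\|Y\|_{q_j}\le d^{(1/s-1/p_j)_+}\|Y\|_{s'}$.

(a) The function $(Y,\Lambda)\mapsto\Lambda(\beta+\sum_i\theta(\sigma_i(Y)/\Lambda))$ is the perspective of a convex function. Its infimum over $\Lambda$ is convex, even and positively homogeneous. It depends only on the singular values, and is positive for $Y\ne0$ by (d).

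(b), (c) The derivative in $\Lambda$ is $\beta-\operatorname{tr}\psi(P^{1/2}/\Lambda)$, where
$$\psi(u)=u\theta'(u)-\theta(u)=\int_0^u\big(\theta'(u)-\theta'(v)\big)\,dv.$$
The function $\psi$ increases strictly from $0$ to $\infty$. So for $P\ne0$ the minimizer $\Lambda(P)$ is unique, continuous, and nondecreasing in the eigenvalues of $P$. Each summand of $H$ is thus a positive nondecreasing scalar times an order-preserving power of $P$. This proves (c).

For fixed $\Lambda$, the derivative of $v\mapsto\Lambda\theta(\sqrt v/\Lambda)$ is
$$\frac12\Big(\frac1J\sum_jR_j^{-q_j}\Lambda^{q_j-1}v^{1-q_j/2}\Big)^{-1},$$
which is positive and nonincreasing. Hence $F$ is an infimum of concave nondecreasing functions, and $\frac12H(P)^{-1}$ is a supergradient at $P\succ0$. This supergradient is continuous in $P$, so it is the gradient. The last identity in (b) is Euler's identity, since $F$ is homogeneous of degree $1/2$. ∎

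The next lemma is the main step. It requires no bound on the increment $G$, which is what permits heavy tails.

**Lemma A.2 (One step).** Let $M\succ0$ and $S,G\in\mathcal X$. Put $P=SS^\top+M$ and $Z=H(P)^{-1}S$. Then

$$F\big((S+G)(S+G)^\top+M+GG^\top\big)\le F(P)+\langle Z,G\rangle+c\,\big[F(M+GG^\top)-F(M)\big].$$

*Proof.* Put $P_+=P+GG^\top$, $H=H(P)$, $H_+=H(P_+)$ and $\omega=F(P_+)-F(P)$. By Lemma A.1(c), the matrix $E=H_+-H$ satisfies $0\preceq E\preceq H_+$. The tangent inequality for $F$ at $P_+$, evaluated at $P$, gives
$$\langle G,H_+^{-1}G\rangle\le2\omega.\tag{11}$$

We claim that
$$\langle Z,EZ\rangle\le\omega.\tag{12}$$
The matrix $W=H^{-1}P^{1/2}$ is the gradient of the norm $\mathcal N$ at $P^{1/2}$. Hence $\langle W,Y\rangle\le\mathcal N(Y)$ for every $d\times d$ matrix $Y$. Take $Y=H_+W$, and use the tangent at $P_+$ and Euler's identity:
$$\langle W,H_+W\rangle\le F(H_+WW^\top H_+)\le\tfrac12F(P_+)+\tfrac12\langle W,H_+W\rangle.$$
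So $\langle W,H_+W\rangle\le F(P_+)$. Also $\langle W,HW\rangle=F(P)$, and therefore $\langle W,EW\rangle\le\omega$. Since $ZZ^\top\preceq WW^\top$ and $E\succeq0$, (12) follows.

Next, $H_+^{-1}S-Z=-H_+^{-1}EZ$. Apply Cauchy–Schwarz for the form $E$, then $E\preceq H_+$, (11) and (12):
$$\langle H_+^{-1}S-Z,G\rangle\le\langle Z,EZ\rangle^{1/2}\langle H_+^{-1}G,EH_+^{-1}G\rangle^{1/2}\le\sqrt2\,\omega.$$

The argument of $F$ on the left of the lemma is $P_++SG^\top+GS^\top+GG^\top$. By the tangent at $P_+$, its value is at most
$$F(P_+)+\langle H_+^{-1}S,G\rangle+\tfrac12\langle G,H_+^{-1}G\rangle\le F(P)+\langle Z,G\rangle+c\,\omega.$$

Finally, $P\succeq M$ and Lemma A.1(c) give
$$\omega=\tfrac12\int_0^1\langle G,H(P+\tau GG^\top)^{-1}G\rangle\,d\tau\le\tfrac12\int_0^1\langle G,H(M+\tau GG^\top)^{-1}G\rangle\,d\tau.$$
The right side equals $F(M+GG^\top)-F(M)$. ∎

**Lemma A.3 (Optimistic regret).** For any sequence $g^0,\dots,g^n$, the points $z^k$ in (2) lie in $\kappa K$. For all $x\in K$,
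$$\sum_{k=1}^nk\langle g^k,z^k-x\rangle\le c\,\mathcal N\big([k(g^k-g^{k-1})]_{k=1}^n\big).$$

*Proof.* First replace $M_0$ by $\epsilon I$, keeping the $g^k$ fixed. The function
$$\Phi(S,M)=F(SS^\top+M)=\mathcal N([S,M^{1/2}])$$
is convex in $S$ and $1$-Lipschitz in $S$ with respect to $\mathcal N$. Its gradient in $S$ at $(\bar S_k,M_{k-1})$ is $-z^k$. So $|\langle z^k,Y\rangle|\le\mathcal N(Y)$ for all $Y\in\mathcal X$, and Lemma A.1(e) gives $z^k\in\kappa K$.

Convexity, and Lemma A.2 with $G=k(g^k-g^{k-1})$, give respectively
$$\begin{aligned}\Phi(\bar S_k,M_{k-1})&\le\Phi(S_{k-1},M_{k-1})-k\langle g^{k-1},z^k\rangle,\\
\Phi(S_k,M_k)&\le\Phi(\bar S_k,M_{k-1})-k\langle g^k-g^{k-1},z^k\rangle+c\,[F(M_k)-F(M_{k-1})].\end{aligned}$$
Add these and sum over $k$. Since $\Phi(S_0,M_0)=F(M_0)$ and $c\ge1$,
$$\sum_kk\langle g^k,z^k\rangle+\Phi(S_n,M_n)\le cF(M_n).$$
By Lemma A.1(d), $-\langle S_n,x\rangle\le\mathcal N(S_n)\le\Phi(S_n,M_n)$. So the regret is at most $cF(M_n)$.

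Now let $\epsilon\to0$. The columns of $\bar S_k$ lie in the range of the limiting matrix $\bar S_k\bar S_k^\top+M_{k-1}$, on which $H$ is positive definite. Hence $z^k$ converges to the pseudoinverse expression in (2), and both claims pass to the limit. ∎

**Lemma A.4 (Online-to-batch).** Let $A_k=k(k+1)/2$, $b_k=A_{k-1}D_f(x^{k-1},x^k)$ and $\mathcal B=\sum_{k=1}^nb_k$. Then
$$A_n\big(f(x^n)-f(x^\star)\big)+\mathcal B\le\sum_{k=1}^nk\langle\nabla f(x^k),z^k-x^\star\rangle.$$

*Proof.* Since $A_{k-1}(x^k-x^{k-1})=k(z^k-x^k)$, we have
$$A_{k-1}\big(f(x^k)-f(x^{k-1})\big)+b_k=k\langle\nabla f(x^k),z^k-x^k\rangle.$$
Add $k(f(x^k)-f(x^\star))\le k\langle\nabla f(x^k),x^k-x^\star\rangle$ and sum over $k$. ∎

### A.3 Hölder-smooth upper bounds

*Proof of Theorem 3.1.* The $x^k$ are averages of the $z^k$, so they lie in $\kappa K$. Put $\zeta^k=g^k-\nabla f(x^k)$ and $u^k=\nabla f(x^k)-\nabla f(x^{k-1})$. The point $z^k$ is bounded and is determined before $g^k$ is drawn, so $\mathbb E\langle\zeta^k,z^k-x^\star\rangle=0$. Lemmas A.3 and A.4, the triangle inequality for $\mathcal N$, and Lemma A.1(e) give

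$$A_n\mathbb E\big[f(x^n)-f(x^\star)\big]\le\mathbb E\big[c\rho_s\|[ku^k]_k\|_{s'}-\mathcal B\big]+c\rho_{t'}\mathbb E\big[\|[k\zeta^k]_k\|_t+\|[k\zeta^{k-1}]_k\|_t\big].\tag{13}$$

The geometries decouple here, because $\mathcal N$ is compared with a different norm on each part.

*Noise term.* By (7), $r\le t$, Jensen's inequality and (8),
$$\mathbb E\|[k\zeta^k]_k\|_t\le n\Big(\sum_k\mathbb E\|\zeta^k\|_t^r\Big)^{1/r}\le2\sigma n^2N^{1/r-1}.$$
The same holds for the shifted sequence. Since $A_n\ge n^2/2$, the noise contributes at most $8c\,\sigma\rho_{t'}N^{1/r-1}$ to the error, and $8c<28$.

*Smooth term.* We have $\|u^1\|_{s'}\le L\rho_s^\nu$, because $x^1\in\kappa K$ implies $\|x^1\|_s\le\rho_s$. For $k\ge2$ we have $A_{k-1}\ge k^2/4$, so (9) gives
$$k\|u^k\|_{s'}\le4^\alpha L^{1-\alpha}n^{1-2\alpha}(b_k/\alpha)^\alpha.$$
Since $\alpha s'\le1$, (7) and concavity give

$$\|[ku^k]_k\|_{s'}\le\Big(\sum_kk^{s'}\|u^k\|_{s'}^{s'}\Big)^{1/s'}\le L\rho_s^\nu+4^\alpha L^{1-\alpha}n^{1+1/s'-3\alpha}(\mathcal B/\alpha)^\alpha.\tag{14}$$

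Young's inequality reads $T(\mathcal B/\alpha)^\alpha-\mathcal B\le T^{1+\nu}/(1+\nu)$ for $T\ge0$. The first expectation on the right of (13) is therefore at most
$$L\rho_s^{1+\nu}\Big(c+\frac{4^\nu c^{1+\nu}}{1+\nu}\,n^{2-\nu-(1+\nu)/s}\Big).$$
The exponent of $n$ is nonnegative, and $4^\nu c^{1+\nu}/(1+\nu)\le2c^2$. Dividing by $A_n$ gives the constant $2c+4c^2<54$. ∎

**Remark A.5 (Gradient variation).** Take $J=1$ and $s=p$. In place of a moment bound, Pethick (2026) assumes unbiased feedback with
$$(\mathbb E\|g^k-g^{k-1}\|_q^q)^{1/q}\le\tau(\mathbb E\|u^k\|_q^q)^{1/q}+\sigma,\qquad\tau\ge1.$$
By (7) and Minkowski's inequality, the expected regret is then at most
$$cR\Big[\tau\Big(\mathbb E\sum_kk^q\|u^k\|_q^q\Big)^{1/q}+\sigma n^{1+1/q}\Big].$$
Apply (14) and $(\mathbb E\mathcal B^{\alpha q})^{1/q}\le(\mathbb E\mathcal B)^\alpha$, and finish as above. This gives Theorem 3.1 for $B=1$ and $r=t=q$, with $L$ replaced by $\tau^{1+\nu}L$.

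*Proof of Corollary 3.2.* Part (a) is Theorem 3.1 with $s=p_1$ and $r=t=q_2$. For (b), given $p$, choose $j$ with $0\le1/p_j-1/p\le1/(2J)$. Then $\rho_p\le\kappa R_{p_j}\le\kappa d^{1/(2J)}R_p\le\kappa\sqrt e\,R_p$. ∎

*Proof of the upper bound in Theorem 3.3.* Here $\kappa=1$, so $x^n\in K$. Assumption 2 for $s$ implies it for $2$, with the same $L$. Use Theorem 3.1 with $s$ if $n\le d$, and with $2$ otherwise. This gives the first term.

If $r\le t$, the second term is immediate from $\rho_{t'}=Rd^{1/q-1/t}$. If $r>t$, Assumption 3 also holds with both exponents equal to $t$, and with both equal to $r$. Use the former if $N\le d$ and the latter otherwise. ∎

### A.4 Lower bounds

Let $\phi(u)=e^u-1$ for $u\le0$ and $\phi(u)=u$ for $u\ge0$. Define an *ordered maximum* by $Q(w_1)=w_1$ and
$$Q(w_1,\dots,w_m)=\tilde Q+\phi(w_1-\tilde Q),\qquad\tilde Q=Q(w_2,\dots,w_m).$$

**Lemma A.6 (Ordered maximum).** The function $Q$ is convex and continuously differentiable, and:

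(a) $\max_i(w_i-i+1)\le Q(w)\le\max_iw_i$.

(b) If $w_k\ge w_i$ for all $i>k$, then $Q(w_1,\dots,w_m)$ and $Q(w_1,\dots,w_k)$ have the same value and gradient at $w$.

(c) $\|\nabla Q(w)-\nabla Q(\tilde w)\|_{\ell_1}\le4\|w-\tilde w\|_{\ell_\infty}^\nu$ for all $\nu\in[0,1]$.

*Proof.* We use induction on $m$. The map $(a,b)\mapsto b+\phi(a-b)$ is convex, $C^1$ and nondecreasing in both arguments. So $Q$ is convex and $C^1$. Part (a) follows from $\max\{u,-1\}\le\phi(u)\le\max\{u,0\}$.

With $\pi=\exp(\min\{w_1-\tilde Q,0\})$ we have
$$\nabla Q=\pi\,\mathbf e_1+(1-\pi)\nabla\tilde Q,$$
so $\nabla Q$ is a probability vector. If $w_1$ is a largest coordinate, then $w_1\ge\tilde Q$ by (a). In that case $Q=w_1$ and $\nabla Q=\mathbf e_1$. Applying this at depth $k$ and using the chain rule proves (b).

For (c), move along a line at unit $\ell_\infty$ speed. Then $w_1-\tilde Q$ is $2$-Lipschitz. So $\pi$ is Lipschitz, with $|\dot\pi|\le2\pi$ almost everywhere. If $\nabla\tilde Q$ is $4$-Lipschitz, then almost everywhere
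$$\Big\|\frac{d}{d\tau}\nabla Q\Big\|_{\ell_1}\le|\dot\pi|\,\|\mathbf e_1-\nabla\tilde Q\|_{\ell_1}+4(1-\pi)\le4\pi+4(1-\pi)=4.$$
Hence $\nabla Q$ is $4$-Lipschitz at every depth. Two probability vectors are within distance $2$, and $\min\{2,4u\}\le4u^\nu$. ∎

**Lemma A.7 (Hidden signs).** Let $m\ge16n$ and $\gamma>0$, and let $V_1,\dots,V_m$ satisfy $\|V_i\|_{s'}\le1$. Call $\varepsilon\in\{\pm1\}^m$ *feasible* if some $x_\varepsilon\in K$ has $\varepsilon_i\langle V_i,x_\varepsilon\rangle=-\gamma$ for all $i$. Suppose at least $(3/2)^m$ sign vectors are feasible.

Then every deterministic method with $n$ exact first-order queries has error at least $L\gamma^{1+\nu}/(32n^\nu)$ on some $f$ that satisfies Assumptions 1–2 and has a global minimizer in $K$.

*Proof.* Put $\delta=\gamma/(2n+2)$ and $w_0=-\gamma/\delta$. Fix $\varepsilon$ and simulate the method as follows. Write $x_1,\dots,x_n$ for its queries and $x_{n+1}$ for its output.

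Given $x_k$, put $y_i=\langle V_i,x_k\rangle$. Scan the indices in decreasing order of $|y_i|$, breaking ties by index. Stop at the first $i$ with $\varepsilon_i=\operatorname{sign}y_i$, where $\operatorname{sign}0=1$, and call it $i_k$. This index maximizes $\varepsilon_iy_i$, and the maximum is nonnegative. If the scan never stops, all signs have been read, and we let $i_k$ be the first maximizer. Define
$$w_k(x)=\frac{\varepsilon_{i_k}\langle V_{i_k},x\rangle}\delta,\qquad f_k(x)=\frac{L\delta^{1+\nu}}4\,Q\big(w_0,w_1(x),\dots,w_k(x)\big),$$
and answer query $k$ using $f_k$.

Let $f=f_{n+1}$. It satisfies Assumptions 1–2 by Lemma A.6(c) and $\|V_i\|_{s'}\le1$. By construction $w_k(x_k)\ge w_l(x_k)$ for all $l>k$. So by Lemma A.6(b), the simulation is the true run of the method on $f$.

We now count the $\varepsilon$ for which the last scan does not stop. Whenever a sign is read for the first time, record $1$ if the scan stops there and $0$ otherwise. The record so far determines the signs read so far and the next index to be read. If the last scan does not stop, the record has length $m$, contains at most $n$ ones, and determines $\varepsilon$. The number of such $\varepsilon$ is therefore at most
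$$\sum_{l\le n}\binom ml\le(em/n)^n\le(16e)^{m/16}<(3/2)^m.$$

So for some feasible $\varepsilon$ the last scan stops, and $w_{n+1}(x_{n+1})\ge0$. By Lemma A.6(a), $Q\ge-(n+1)$ at the output. The same lemma gives $Q\ge w_0=-2(n+1)$ everywhere, with equality at $x_\varepsilon$. The error is at least $L\delta^{1+\nu}(n+1)/4\ge L\gamma^{1+\nu}/(32n^\nu)$. ∎

*Proof of the lower bounds in Theorem 3.3.* It suffices to prove (i)–(iii), since (i) and (ii) together bound the risk from below. For $m\le d$, let $\Pi_1,\dots,\Pi_m$ denote diagonal $0/1$ matrices with disjoint supports, each of size $\lfloor d/m\rfloor\ge d/(2m)$.

**(i), case $16n\le d$.** Take $m=16n$, $b=\lfloor d/m\rfloor$ and $V_i=b^{-1/s'}\Pi_i$. The point $x_\varepsilon=-Rd^{-1/p}\sum_i\varepsilon_i\Pi_i$ shows that every $\varepsilon$ is feasible, with $\gamma=Rd^{-1/p}b^{1/s}\ge\Gamma_n/\sqrt{32}$. Apply Lemma A.7.

**(i), case $16n>d$.** Let $k=\lceil32n/d\rceil$, so that $k\le\bar d$ and $k\le48n/d$. Let $h=\min\{k,d\}$. Place $\lfloor d/h\rfloor$ blocks of size $h\times k$ on disjoint rows and columns. Let the $V_i$ be the matrix units in these blocks. Their number is $m\ge dk/2\ge16n$.

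A uniform $h\times k$ sign matrix has expected spectral norm at most $\sqrt{\pi/2}\,(\sqrt h+\sqrt k)$. This follows from the bound $\sqrt h+\sqrt k$ for standard Gaussian matrices (Vershynin, 2018, Theorem 7.3.1), by conditioning on the signs and applying Jensen's inequality. By Markov's inequality, each block has norm at most $11\sqrt k$ with probability at least $3/4$.

The blocks are independent, so at least $2^m(3/4)^m$ sign vectors satisfy $\|\sum_i\varepsilon_iV_i\|_\infty\le11\sqrt k$. These are feasible, with $x_\varepsilon=-\gamma\sum_i\varepsilon_iV_i$ and
$$\gamma=\frac{Rd^{-1/p}}{11\sqrt k}\ge\frac{\Gamma_n}{77}.$$
Apply Lemma A.7.

**(ii).** Let $m=\min\{N,d\}$ if $r\ge t$, and $m=1$ otherwise. Put $b=\lfloor d/m\rfloor$ and $a=\frac\sigma2(2N/m)^{1/r}b^{-1/t}$. Draw $\varepsilon\in\{\pm1\}^m$ uniformly, and let
$$f(x)=\frac a{2N}\sum_i\varepsilon_i\langle\Pi_i,x\rangle.$$
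The oracle returns $a\varepsilon_i\Pi_i$ with probability $1/(2N)$ for each $i$, and $0$ otherwise. It is unbiased, and its $r$-th moment in $\|\cdot\|_t$ is $(\sigma/2)^r$. So Assumptions 1–3 hold. Since $mb\ge d/2$,
$$\Omega:=-\min_Kf=\frac{aR}{2N}(mb)^{1/q}\gtrsim\sigma\,\Xi_N.$$

Let $T$ be the set of indices seen in the $N$ samples, so that $\mathbb E|T|\le m/2$. Given the samples and the method's randomness, the signs outside $T$ are uniform. The inequalities of Hölder and Jensen give
$$\mathbb Ef(\hat x)\ge-\frac{aR}{2N}\,\mathbb E(|T|b)^{1/q}\ge-2^{-1/q}\,\Omega.$$
So for some $\varepsilon$ the expected error is at least $(1-2^{-1/2})\Omega$.

**(iii).** Put $m=n+1$, $b=\max\{1,\lfloor d/m\rfloor\}$ and $h=\lceil m/d\rceil$. Assign $b$ rows to each $i\le m$, using each row at most $h$ times. Give each pair of an index and one of its rows its own $\ell$ columns. This uses at most $(n+d)\ell$ columns.

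Let $V_i$ have independent uniform entries $\pm b^{-1/s'}\ell^{-1/2}$ in its positions and zeros elsewhere. Then $\|V_i\|_{s'}=1$. Put
$$\gamma=Rd^{-1/p}b^{1/s}h^{-1/2}\ge\frac{\Gamma_n}2\ge\frac R{2\sqrt n}.$$
The point $x^\circ=-\gamma\sum_iV_i/\|V_i\|_2^2$ has orthogonal rows of length at most $Rd^{-1/p}$. So $x^\circ\in K$, and $\langle V_i,x^\circ\rangle=-\gamma$ for all $i$.

Let $\delta=\gamma/(6m)$, $w_i(x)=\langle V_i,x\rangle/\delta-2i$ and $f_k=\frac14L\delta^{1+\nu}Q(w_1,\dots,w_k)$. As before, $f=f_m$ satisfies Assumptions 1–2. Simulate the method by answering query $k$ with $f_k$, and call the output $x_m$. Then $x_k\in K$ is independent of $V_k,\dots,V_m$.

The rows of $x_k$ have length at most $R$, and $b^{1-2/s'}\le1$. For $i\ge k$, Hoeffding's inequality therefore gives
$$\Pr\big(|\langle V_i,x_k\rangle|>\delta\big)\le2\exp\Big(-\frac{\ell\delta^2}{2R^2}\Big)\le2\exp\Big(-\frac\ell{1152\,n^3}\Big).$$
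Take $\ell=\lceil1152\,n^3\log(4m^2)\rceil$. With probability at least $1/2$, none of these events occurs.

In that case $w_k(x_k)\ge-2k-1\ge w_i(x_k)$ for all $i>k$. By Lemma A.6(b), the simulation is the true run on $f$. By Lemma A.6(a), $Q\ge-3m$ at the output and $Q\le-6m$ at $x^\circ$. The error is always nonnegative, so its expectation is at least
$$\tfrac38\,mL\delta^{1+\nu}\gtrsim\frac{L\,\Gamma_n^{1+\nu}}{n^\nu}.$$
Some fixed choice of the $V_i$ attains this bound. ∎
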